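# A Quadratic Sample Barrier for Efficient Stochastic Optimization Under Low-Rankness, Assuming Hardness of Gaussian Pancakes or Sparse LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex stochastic programs over $p$-by-$p$ matrices whose solution has low rank. The classical sample average approximation (SAA) reaches an $\epsilon$-suboptimality gap from $\tilde O(p^2/\epsilon^2)$ scenarios. If the solution has rank one, exhaustive search needs only $\tilde O(p/\epsilon^2)$. We show, conditionally, that efficient algorithms cannot realize any polynomial part of this saving. For every fixed $\gamma>0$, no polynomial-time algorithm succeeds with $p^{2-\gamma}/\epsilon^2$ scenarios, whatever the rank of its output. This holds for convex costs with polynomially bounded Lipschitz and smoothness constants, bounded noise, and a unique minimizer of rank one.

The result follows from either of two average-case hypotheses: hardness of detecting two thin parallel Gaussian pancakes, or hardness of sparse equations with very small noise, such as a form of sparse learning with errors (LWE). Under the first hypothesis we also determine the full trade-off, up to factors $p^{o(1)}$. For possibly nonsmooth costs with nuclear-norm Lipschitz constant $L$, where $L^2=p^{1+\alpha}$ for a fixed $\alpha>0$, the polynomial-time sample complexity is $\min\{L^2,p^2\}/\epsilon^2$. A corresponding characterization holds for prediction in fixed-design trace regression.

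## 1 Introduction

When the decision variable of a stochastic program (SP) is a matrix, the classical theory asks for at least as many scenarios as the matrix has entries. A low-rank solution has far fewer degrees of freedom, and one would like a tractable method that pays only for those. This paper gives evidence that no such method exists in the generality of the classical theory.

Let $Z$ be a random scenario and let $f(\mathbf X,Z)$ be a cost that is convex in the symmetric $p$-by-$p$ matrix $\mathbf X$. Consider

$$
\mathbf X^*\in\arg\min\{\mathbb F(\mathbf X):=\mathbb E f(\mathbf X,Z):\ \mathbf X\succeq0\}. \tag{1}
$$

Suppose that $\operatorname{tr}\mathbf X^*\le1$, that $f$ is $L$-Lipschitz in the nuclear norm, and that $f(\mathbf X,Z)-\mathbb F(\mathbf X)$ is sub-exponential at a constant scale. Three known methods return an $\epsilon$-optimal matrix from $n$ independent scenarios.

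| Method | Sufficient sample size | Running time |
|---|---|---|
| SAA (Shapiro et al., 2009) | $O(p^2\ln(L/\epsilon)/\epsilon^2)$ | polynomial |
| Mirror descent (Nemirovski et al., 2009) | $O(L^2\ln p/\epsilon^2)$ | polynomial |
| SAA over rank-one matrices, if $\mathbf{rk}(\mathbf X^*)=1$ | $O(p\ln(L/\epsilon)/\epsilon^2)$ | exponential |

Liu, Hernandez and Lee (2019) sought the sample size of the third method at a tractable cost. They added a folded concave spectral penalty to the SAA and obtained a sample complexity of order $p/\epsilon^3$, without restricted strong convexity (RSC). Their guarantees are of two kinds. For a stationary point whose penalized objective is as good as that of $\mathbf X^*$, the Lipschitz constant and the radius of the problem enter only logarithmically, and the smoothness constant does not enter. For the stationary points that they propose to compute, the bound grows polynomially in the smoothness constant and the radius. They leave the tightness of their bounds open. The central question is whether any tractable method can have a guarantee of the first kind.

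We answer this question negatively, under either of the hypotheses in Section 2.2. Even for rank one and smooth convex costs, a polynomial-time algorithm needs

$$
n\ \ge\ p^{2-o(1)}/\epsilon^2 \tag{2}
$$

scenarios when the Lipschitz and smoothness constants may be polynomial in $p$ (Theorem 1). The unregularized SAA is then essentially optimal among efficient methods, in both $p$ and $\epsilon$.

Under the pancake hypothesis we obtain the dependence on $L$ as well. For possibly nonsmooth costs and every fixed $\alpha>0$, the polynomial-time sample complexity at $L^2=p^{1+\alpha}$ is

$$
p^{\pm o(1)}\cdot\min\{L^2,\ p^2\}/\epsilon^2 \tag{3}
$$

(Theorem 2). So the better of the first two methods in the table cannot be polynomially improved, although neither uses the rank. Theorem 3 gives the corresponding statement for low-rank matrix estimation.

Efficient estimators attain the low-rank rate under RSC (Negahban and Wainwright, 2011), while nuclear-norm methods have only a slow-rate guarantee without it (Rohde and Tsybakov, 2011). Entropy-free bounds for the SAA (Liu and Tong, 2024) depend polynomially on gradient-type constants, as mirror descent does.

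The closest lower bounds concern sparsity. Zhang, Wainwright and Jordan (2014) proved a gap for estimators that must return a sparse vector. Kelner et al. (2024) and Buhai, Ding and Tiegel (2024) removed that restriction by reducing from negatively spiked sparse principal component analysis, and gave evidence for a barrier quadratic in the sparsity. From these two papers we take the idea of hiding an approximate linear dependence in the data. For matrices, Hardt et al. (2014) proved hardness of completion when the output must have low rank. Barak and Moitra (2016) and Foster and Risteski (2019) established gaps for tensors of order three. Here the unknown is a rank-one matrix, the output is unrestricted, and the barrier reaches the ambient dimension.

Section 2 states the assumptions and results, Section 3 explains the arguments, and Section 4 concludes. The proofs are in the appendix.

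### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The nuclear and Frobenius norms are $\|\cdot\|_*$ and $\|\cdot\|_F$, and $\langle \mathbf A,\mathbf X\rangle=\operatorname{tr}(\mathbf A\mathbf X)$. Total variation distance is $\mathrm{TV}$, and $\tilde O$ hides logarithmic factors. A quantity is *negligible* if it is smaller than every inverse polynomial in $p$.

Algorithms may be randomized. Exponents such as $\alpha,\gamma,\delta$ are fixed rationals. Real numbers are kept to polynomially many bits. Our constructions tolerate this rounding, so we suppress it.

## 2 Sample complexity of efficient algorithms under low-rankness

### 2.1 Assumptions

The following conditions restrict the instances, so they strengthen the lower bounds.

**Assumption 1.** The function $\mathbb F$ has a unique minimizer over all symmetric matrices. It has the form $\mathbf X^*=ww^\top$ with $0<\|w\|\le1$.

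**Assumption 2.** For every $z$, the function $f(\cdot,z)$ is convex and $L$-Lipschitz in the nuclear norm. It has a description of polynomial size from which values and subgradients can be computed in polynomial time.

**Assumption 3.** For a sufficiently large universal constant $K$, the sub-exponential norm satisfies $\|f(\mathbf X,Z)-\mathbb F(\mathbf X)\|_{\psi_1}\le K$ whenever $0\preceq\mathbf X\preceq \mathbf I$.

**Definition 1.** An algorithm *solves a class of instances to accuracy $\epsilon$ from $n$ scenarios* if the following holds for all sufficiently large $p$ and every instance in the class. Given the description of $f$ and $n$ independent copies of $Z$, it returns a symmetric $\hat{\mathbf X}$ with $\mathbb F(\hat{\mathbf X})-\mathbb F(\mathbf X^*)\le\epsilon$ with probability at least $2/3$.

Throughout, $\epsilon=\epsilon(p)\le1/160$ is efficiently computable and $1/\epsilon$ is polynomially bounded in $p$.

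### 2.2 The hardness hypotheses

The *advantage* of a test is its acceptance probability under the planted distribution minus that under the null distribution.

For a unit vector $w\in\mathbb R^d$ and $\nu\in(0,1)$, let $P_{w,\nu}$ be the law of

$$
a=\big(\sqrt{1-\nu^2}\,S+\nu\xi_0\big)w+(\mathbf I-ww^\top)\xi ,
$$

where $S$ is a uniform sign, $\xi_0\sim N(0,1)$ and $\xi\sim N(0,\mathbf I_d)$ are independent. This is an isotropic mixture of two parallel Gaussian pancakes of thickness $\nu$.

**Hypothesis 1 (two pancakes).** Fix any $\delta\in(0,1)$ and $c>0$. The planted distribution consists of $\lfloor d^{2-\delta}\rfloor$ independent samples from $P_{w,d^{-c}}$, with one uniformly random unit vector $w$. The null distribution consists of as many samples from $N(0,\mathbf I_d)$. No polynomial-time test has advantage at least $1/20$ for all large $d$.

For the second hypothesis, let $G$ be a finite group and $\chi$ a distribution on $G$. Draw independent uniform functions $v_1,\dots,v_k:[N]\to G$. A *planted equation* is a pair $(I,z)$, where $I=(i_1,\dots,i_k)$ is uniform in $[N]^k$ and

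$$
z=v_1(i_1)\cdots v_k(i_k)\,e,\qquad e\sim\chi. \tag{4}
$$

Equations are independent given $v_1,\dots,v_k$. Under the null distribution, every $z$ is replaced by an independent uniform element of $G$.

**Hypothesis 2 (sparse equations).** For every $\delta\in(0,1)$ there are a multiple $k$ of four and a pair $(G,\chi)$ of one of the types below such that, given $\lfloor N^{(1-\delta)k/2}\rfloor$ equations, no polynomial-time test has advantage at least $1/\ln^2N$ for all large $N$.

- **(a)** $G=\mathbb Z_q$ for an efficiently computable $q$ with $N^{2k}\le q\le N^{O(1)}$, and $\chi$ is efficiently samplable and supported on $|e|\le qN^{-2k}$.
- **(b)** $G$ is a fixed nontrivial finite group, and $e$ is the identity.

**Remark 1.** Both hypotheses are unproved. The evidence for them is as follows.

1. Hypothesis 1 is the testing form, at polynomial signal-to-noise ratio, of a conjecture of Davis, Díaz and Wang (2021) on clustering with unknown covariance. It is supported by low-degree lower bounds (Mao and Wein, 2021) and, below $d^{3/2}$ samples, by sum-of-squares lower bounds (Ghosh et al., 2020). Lattice algorithms solve the problem when the thickness is exponentially small (Zadik et al., 2022; Diakonikolas and Kane, 2022). They are not known to apply at inverse-polynomial thickness.
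2. Case (a) is sparse LWE (Jain, Lin and Saha, 2024) with coefficients equal to one and a polynomial modulus-to-noise ratio. It is a partite form of the binary $k$-LWE problem of Bangachev et al. (2024), who give low-degree evidence for the threshold $N^{k/2}$.
3. In case (b) the group must be non-abelian, since elimination solves abelian systems. The group $A_5$ is a candidate. This case is less studied, but $N^{k/2}$ is the usual predicted threshold for $(k-1)$-wise uniform planted constraints (compare Feldman, Perkins and Vempala, 2015).

### 2.3 Main results

**Theorem 1.** *Assume Hypothesis 1 or Hypothesis 2, and fix $\gamma\in(0,1)$. No polynomial-time algorithm solves the instances satisfying Assumptions 1–3 with $L=p^{20}$ to accuracy $\epsilon$ from*

$$
n=\lfloor p^{2-\gamma}/\epsilon^2\rfloor
$$

*scenarios. This remains true if, in addition, every $f(\cdot,z)$ has a $p^{20}$-Lipschitz gradient in the Frobenius norm and $|f(\mathbf X,Z)-\mathbb F(\mathbf X)|\le6$ for $0\preceq\mathbf X\preceq\mathbf I$.*

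*Proof.* See Section A.1. ∎

**Remark 2.**

1. The SAA matches this bound up to logarithms and the factor $p^\gamma$, while exhaustive search needs only $\tilde O(p/\epsilon^2)$ scenarios (Proposition 3).
2. The bound applies to solutions of rank at most $s$ for every $s\ge1$.
3. The theorem does not conflict with Liu, Hernandez and Lee (2019), whose computable guarantees depend polynomially on their smoothness constant. They express smoothness through derivatives in the singular values, whereas we use an ordinary Lipschitz gradient. With our notion, no efficient method has a sample size of $p^{2-\gamma}$ times a polylogarithm of the Lipschitz and smoothness constants, even at constant accuracy.

The next theorem shows how the barrier develops as $L$ grows.

**Theorem 2.** *Fix $\alpha>0$ and $\gamma\in(0,1)$, and let $L^2=p^{1+\alpha}$. Assume Hypothesis 1, or assume Hypothesis 2 and $\alpha\ge15$. No polynomial-time algorithm solves the instances satisfying Assumptions 1–3 to accuracy $\epsilon$ from*

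$$
n=\lfloor p^{-\gamma}\min\{L^2,p^2\}/\epsilon^2\rfloor
$$

*scenarios.*

*Proof.* See Section A.2. ∎

Together with Proposition 3, this gives (3).

We next consider trace regression with a known fixed design of symmetric matrices:

$$
Y_i=\langle \mathbf W_i,\mathbf X^\circ\rangle+\xi_i\quad(i\le n),\qquad
\Big\|\frac1n\sum_{i=1}^n\mathbf W_i^2\Big\|\le p,\qquad
\mathbf X^\circ\succeq0,\quad \mathbf{rk}(\mathbf X^\circ)=1,\quad \operatorname{tr}\mathbf X^\circ\le R. \tag{5}
$$

Here the $\xi_i$ are independent standard Gaussians, and the design is normalized like a standard Gaussian design. The prediction error is $\mathcal L(\hat{\mathbf X})=\frac1n\sum_i\langle\mathbf W_i,\hat{\mathbf X}-\mathbf X^\circ\rangle^2$.

**Theorem 3.** *Fix $\alpha>0$ and $\gamma\in(0,1)$. Assume Hypothesis 1, or assume Hypothesis 2 and $\alpha\ge15$. Let $n=n(p)$ be efficiently computable with $p^2\le n\le p^{O(1)}$, and let $R=p^\alpha\sqrt{p/n}$. No polynomial-time estimator achieves*

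$$
\mathcal L(\hat{\mathbf X})\le p^{-\gamma}\min\Big\{R\sqrt{\frac pn},\ \frac{p^2}n\Big\} \tag{6}
$$

*with probability at least $2/3$ on every instance of (5) for all large $p$.*

*Proof.* See Section A.3. ∎

**Remark 3.** Trace-constrained least squares attains the minimum in (6) up to a logarithm, and exhaustive search attains $O(p\ln p/n)$ (Proposition 3). Under Hypothesis 1, the price of efficiency without RSC is therefore $p^{\min\{\alpha,1\}\pm o(1)}$. For $\alpha\ge1$, ordinary least squares on all entries of the matrix is essentially optimal among efficient estimators.

## 3 Proof Overview and Techniques

### 3.1 General ideas

We construct nearly $p^2$ quadratic forms whose values at a hidden vector $w\in\mathbb R^p$ are close to prescribed signs. The forms tell an efficient observer almost nothing about these signs. Solving the SP then amounts to estimating the biases of nearly $p^2$ apparently unrelated coins, although one rank-one matrix determines all of them.

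For sign vectors $y,\hat y\in\{\pm1\}^m$, let $\operatorname{err}(\hat y)$ be the fraction of coordinates in which they differ.

**Definition 2.** A *weak observation* of $y$ is a random variable generated from $y$ and fresh randomness in polynomial time, whose law changes by at most $1/20$ in total variation when any one sign of $y$ is reversed.

**Definition 3.** Put $\beta=1+\min\{\alpha,1\}$ and $V=p^{1+\alpha}/4$. An *$(\alpha,\gamma)$-hard family* specifies, for each $p$ in an unbounded set, an integer $m$ with $p^{\beta-\gamma/2}\le m\le p^\beta$. It also specifies a joint law of a uniform $y\in\{\pm1\}^m$, symmetric $p$-by-$p$ matrices $\mathbf A_1,\dots,\mathbf A_m$, and a vector $w$ with $0<\|w\|\le1$. Writing $\theta_j=w^\top\mathbf A_jw$, we require two properties.

- **(P1)** With probability $1-o(1)$, both $\|\theta-y\|=o(1)$ and $\|\frac1m\sum_j\mathbf A_j^2\|\le V$.
- **(P2)** No polynomial-time algorithm, given the matrices and a weak observation of $y$, achieves $\mathbb E\operatorname{err}(\hat y)\le0.4$ for all large $p$ in the set.

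Both constructions start from quadratic forms that nearly vanish at $w$. A pancake sample $a$ gives the form $aa^\top-\mathbf I$. A slight dilation of $a$ makes its value positive or negative, as we choose. For a Gaussian $a$, this dilation is barely detectable.

Sparse equations need another idea. An equation relates the product of its first $k/2$ factors to the product of the others, and functions of either half are quadratic in about $N^{k/4}$ variables. This again gives a nearly vanishing form. However, perturbing the equation changes the value of the form by a random multiple of the perturbation, and this multiple has mean zero. Adapting the perturbation to the secret would make the hardness argument circular.

We use logarithmically many independent secrets instead. Each layer encodes the error left by the earlier layers, so no perturbation depends on the secret of its own layer. The remaining error is a martingale. Its mean never decreases, but it concentrates on an event so rare that all $m$ errors are small simultaneously. In case (b) this error is a carry in a positional counter, and in case (a) it is a Riesz product. Passing from two modular shares to a real difference is related to the lifting step of Boyle, Kohl and Scholl (2019).

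### 3.2 Proof Roadmap

**Step 1. *A hard family from pancakes.*** Proposition 1 places independent pancake instances in diagonal blocks. The block size controls both $m$ and $V$, which gives every exponent $\alpha$. Block replication was also used by Zhang, Wainwright and Jordan (2014).

**Step 2. *A hard family from sparse equations.*** Proposition 2 builds the layers described above. A hybrid argument replaces them by uniform noise, starting from the last.

**Step 3. *Convex costs with small noise.*** The forms can be large, so linear costs would violate Assumption 3. We clip the random part of the cost and restore convexity with a deterministic term. A rare scenario, almost never present in the sample, makes $ww^\top$ the unique minimizer.

**Step 4. *From solutions to signs.*** A sample that is too small is a weak observation, by the coordinatewise comparison used in Assouad's method. An accurate solution reveals most of the signs, contradicting (P2).

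## 4 Conclusions

Under either hardness hypothesis, low-rankness alone does not make the sample complexity of efficient convex stochastic programming polynomially smaller than $p^2/\epsilon^2$. Under the pancake hypothesis, mirror descent and the plain SAA together are essentially optimal for every Lipschitz constant $L=p^{(1+\alpha)/2}$ with fixed $\alpha>0$. Tractable guarantees that are almost linear in $p$ must then depend on further structure, such as curvature bounds or RSC. We do not determine the exact dependence on the smoothness constant, and we do not know whether (2) follows from dense LWE.

## Appendix A. Technical proofs

In Sections A.1–A.3 we take a hard family from Proposition 1 or 2 and work on the event in (P1). Put $\mathbf X^*=ww^\top$ and $t_j(\mathbf X)=\langle\mathbf A_j,\mathbf X\rangle$. For large $p$ we have $y_j\theta_j\in[1/2,2]$ for all $j$.

Define the convex function $g(t)=t^2$ for $|t|\le1/2$ and $g(t)=|t|-1/4$ otherwise. Let

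$$
\Phi(\mathbf X)=\frac1m\sum_{j=1}^m\Big[g(t_j(\mathbf X))-y_jt_j(\mathbf X)+\frac14\Big].
$$

Each bracket is nonnegative, vanishes when $y_jt_j\ge1/2$, and is at least $1/4$ when $y_jt_j\le0$. With $\hat y_j(\mathbf X)=\operatorname{sign}t_j(\mathbf X)$ and $\operatorname{sign}0=1$, we obtain

$$
\Phi(\mathbf X^*)=0,\qquad \Phi(\mathbf X)\ge\tfrac14\operatorname{err}(\hat y(\mathbf X)). \tag{7}
$$

In Sections A.1 and A.2, each scenario includes an independent pair $(\zeta,\mathbf U)$. It equals $(1,\mathbf X^*)$ with probability $\eta=1/(np)$, and $(0,\mathbf 0)$ otherwise.

### A.1 Proof of Theorem 1

Take $\alpha=15$, so that $p^{2-\gamma/2}\le m\le p^2$. Put $\tau=80\epsilon\le1/2$.

*The instance.* Let $h(u)$ equal $0$ for $u\le0$, $u^2/2$ for $0\le u\le1$, and $u-1/2$ for $u\ge1$. Define

$$
H(t)=h(t-2)+h(-t-2),\qquad \psi(t)=t-h(t-2)+h(-t-2).
$$

Then $|\psi|\le5/2$, $|\psi(t)-t|\le H(t)$, and $H=0$ on $[-2,2]$. The functions $H+\psi=t+2h(-t-2)$ and $H-\psi=-t+2h(t-2)$ are convex.

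A scenario is $Z=(J,S,\zeta,\mathbf U)$, where $J$ is uniform in $[m]$ and $S$ is a sign with $\mathbb E[S\mid J]=\tau y_J$. With $\phi(\mathbf D)=(1+\|\mathbf D\|_F^2/p)^{1/2}$, set

$$
f(\mathbf X,Z)=\sum_{j=1}^m\Big[\frac\tau m g(t_j(\mathbf X))+H(t_j(\mathbf X))\Big]-S\,\psi(t_J(\mathbf X))+\zeta\,\phi(\mathbf X-\mathbf U).
$$

The description of $f$ involves only $\tau$ and the matrices $\mathbf A_j$.

*The assumptions.* The cost is convex because $g$, $H$, $H\pm\psi$ and $\phi$ are convex. The scalar function applied to each $t_j$ is $3$-Lipschitz and has a $3$-Lipschitz derivative. By Lemma 1, $f$ is Lipschitz with constant at most $3m\sqrt V+1\le p^{20}$. Its gradient is Lipschitz with constant at most

$$
3\sum_j\|\mathbf A_j\|_F^2+1\le3pmV+1\le p^{20}.
$$

For $0\preceq\mathbf X\preceq\mathbf I$ we have $\phi(\mathbf X-\mathbf X^*)\le\sqrt2$, so $|f-\mathbb F|\le\frac52+\frac54+\sqrt2<6$.

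Next, $H(t)-\frac\tau my_j\psi(t)\ge-\frac\tau my_jt$ for all $t$, with equality at $t=\theta_j$. Therefore

$$
\mathbb F(\mathbf X)-\mathbb F(\mathbf X^*)\ge80\epsilon\,\Phi(\mathbf X)+\eta\big[\phi(\mathbf X-\mathbf X^*)-1\big]. \tag{8}
$$

In particular, $\mathbf X^*$ is the unique minimizer.

*The reduction.* Let $O$ consist of $n$ independent copies of $(J,S)$. By Lemma 2, the Kullback–Leibler divergence between the laws of $O$ before and after one sign of $y$ is reversed is at most $3n\tau^2/m=O(p^{-\gamma/2})$. Hence $O$ is a weak observation for large $p$.

Suppose that a solver exists. Run it on these $n$ pairs, with every $(\zeta,\mathbf U)$ set to $(0,\mathbf 0)$. This input is within total variation $n\eta=1/p$ of a true sample. By (7) and (8), an $\epsilon$-optimal output has $\operatorname{err}(\hat y(\hat{\mathbf X}))\le1/20$. Allowing for failure of the solver and of the event in (P1),

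$$
\mathbb E\operatorname{err}(\hat y)\le\frac13+\frac23\cdot\frac1{20}+o(1)<0.4. \tag{9}
$$

This contradicts (P2). ∎

### A.2 Proof of Theorem 2

Put $\Lambda=\lceil\ln p\rceil$, $\tau=80\epsilon\Lambda\le\Lambda/2$ and $L_0=\Lambda\sqrt V$.

*The instance.* A scenario is $Z=(S_1,\dots,S_m,\zeta,\mathbf U)$, where the $S_j$ are independent signs with means $\tau y_j/\sqrt m$. Define

$$
\mathbf G=\frac1{\sqrt m}\sum_jS_j\mathbf A_j,\qquad \bar{\mathbf G}=\mathbf G\cdot\mathbf 1\{\|\mathbf G\|\le L_0\},
$$

$$
\operatorname{dist}(\mathbf X)=\min\{\|\mathbf X-\mathbf Y\|_*:\ |t_j(\mathbf Y)|\le2\text{ for all }j\}.
$$

The last function is convex and $1$-Lipschitz, is computed by a semidefinite program, and vanishes at $\mathbf X^*$. Set

$$
M(\mathbf X,Z)=\max\{-\langle\bar{\mathbf G},\mathbf X\rangle,\ L_0\operatorname{dist}(\mathbf X)-\Lambda\},
$$

$$
f(\mathbf X,Z)=\frac1\Lambda\Big[M(\mathbf X,Z)+\frac\tau m\sum_jg(t_j(\mathbf X))\Big]+\zeta\|\mathbf X-\mathbf U\|.
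$$

*Assumption 2.* The cost is convex. By Lemma 1, its Lipschitz constant is at most $(L_0+\tau\sqrt V)/\Lambda+1\le\frac32\sqrt V+1$. Since $\sqrt V=L/2$, this is at most $L$ for large $p$.

*Assumption 3.* Fix $\mathbf X$, and let $\mathbf Y$ attain $\operatorname{dist}(\mathbf X)$. Since $\|\bar{\mathbf G}\|\le L_0$,

$$
0\le M(\mathbf X,Z)-\big(L_0\operatorname{dist}(\mathbf X)-\Lambda\big)\le\Lambda+|\langle\mathbf G,\mathbf Y\rangle|.
$$

The variable $\langle\mathbf G,\mathbf Y\rangle=m^{-1/2}\sum_jS_jt_j(\mathbf Y)$ has mean at most $2\tau\le\Lambda$ in absolute value. By Hoeffding's inequality, its fluctuation is sub-Gaussian at a constant scale. Thus $M/\Lambda$ differs from a deterministic number by a variable of bounded $\psi_1$-norm. Also $\|\mathbf X-\mathbf U\|\le1$ when $0\preceq\mathbf X\preceq\mathbf I$. Centering gives Assumption 3.

*Assumption 1.* Let $\mathcal E$ be the event that $\|\mathbf G\|\le L_0$ and $\langle\mathbf G,\mathbf X^*\rangle\le\Lambda$. Lemma 1 gives $\|\mathbb E\mathbf G\|\le\tau\sqrt V\le L_0/2$. Lemma 3(i), applied with $\mathbf C_j=2\mathbf A_j/\sqrt m$, then yields

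$$
\mathbb P(\|\mathbf G\|>L_0)\le2p\,e^{-\Lambda^2/128}.
$$

The mean of $\langle\mathbf G,\mathbf X^*\rangle$ is $\tau\langle y,\theta\rangle/m\le(1+o(1))\Lambda/2$. By Hoeffding's inequality, this variable exceeds $\Lambda$ with probability at most $e^{-\Lambda^2/72}$. Hence $\mathbb P(\mathcal E^c)$ is negligible.

On $\mathcal E$, the matrix $-\mathbf G$ is a subgradient of $M(\cdot,Z)$ at $\mathbf X^*$. In every scenario, $M$ is $L_0$-Lipschitz, and $\|\mathbf G\|\le\sqrt{mV}$ by Lemma 1. With $\mathbf D=\mathbf X-\mathbf X^*$, it follows that

$$
\mathbb E[M(\mathbf X,Z)-M(\mathbf X^*,Z)]\ge-\langle\mathbb E\mathbf G,\mathbf D\rangle-\mathbb P(\mathcal E^c)\big(L_0+\sqrt{mV}\big)\,p\,\|\mathbf D\|.
$$

The coefficient of $\|\mathbf D\|$ is negligible, so it is eventually below $\eta/2$. Since $\mathbb E\mathbf G=\frac\tau m\sum_jy_j\mathbf A_j$,

$$
\mathbb F(\mathbf X)-\mathbb F(\mathbf X^*)\ge80\epsilon\,\Phi(\mathbf X)+\frac\eta2\|\mathbf X-\mathbf X^*\|. \tag{10}
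$$

This proves Assumption 1.

*The reduction.* Let $O$ consist of the signs in $n$ scenarios. Reversing one $y_j$ gives Kullback–Leibler divergence at most $3n\tau^2/m=O(p^{-\gamma/2}\ln^2p)$, so $O$ is a weak observation. Run a solver as in Section A.1. By (7) and (10), inequality (9) holds again, contradicting (P2). ∎

### A.3 Proof of Theorem 3

Let $\lambda=\sqrt{np/(mV)}$. Put $\mathbf W_j=\lambda\mathbf A_j$ for $j\le m$ and $\mathbf W_j=\mathbf 0$ for $m<j\le n$. Let $\mathbf X^\circ=\mathbf X^*/(20\lambda)$. The design satisfies (5). Since $m,V\le p^{1+\alpha}$, we also have $\operatorname{tr}\mathbf X^\circ\le p^{1+\alpha}/\sqrt{np}=R$.

The first $m$ responses have law $N(\theta/20,\mathbf I)$, and the others are pure noise. By Lemma 2, the former law is within total variation $o(1)$ of $N(y/20,\mathbf I)$. The same lemma shows that a draw from $N(y/20,\mathbf I)$ is a weak observation. Run the estimator on this draw, followed by $n-m$ fresh Gaussians.

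The right side of (6) equals $p^{\beta-\gamma}/n$. Each incorrect sign $\hat y_j(\hat{\mathbf X})$ contributes at least $(\theta_j/20)^2\ge1/1600$ to $n\mathcal L(\hat{\mathbf X})$. So (6) implies $\operatorname{err}(\hat y)\le1600\,p^{\beta-\gamma}/m=o(1)$. Inequality (9) follows and contradicts (P2). ∎

### A.4 Auxiliary results

**Proposition 1.** *Under Hypothesis 1, an $(\alpha,\gamma)$-hard family exists for every $\alpha>0$ and $\gamma\in(0,1)$.*

*Proof.* Choose a positive rational $\rho$ with $\beta-1-\gamma/4<\rho<\beta-1$. Put $\delta=\gamma/8$ and $c=\lceil2/\rho\rceil+1$. For large $d$, let

$$
\ell=\lceil d^{1/\rho-1}\rceil,\quad p=\ell d,\quad m_0=\lfloor d^{2-\delta}\rfloor,\quad m=\ell m_0,\quad \nu=d^{-c},\quad \kappa=\frac1{20\sqrt d}.
$$

Then $d\sim p^\rho$ and $\nu\le p^{-2}$. Also $m\sim p^{1+\rho-\rho\delta}$, which lies in the required range.

Draw independent uniform unit vectors $w_1,\dots,w_\ell\in\mathbb R^d$, and let $w=\ell^{-1/2}(w_1,\dots,w_\ell)$. Index the $m$ signs by pairs $(i,j)\in[\ell]\times[m_0]$. Independently of $y$, draw $a_{ij}\sim P_{w_i,\nu}$. Put

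$$
\tilde a_{ij}=\sqrt{1+\kappa y_{ij}}\;a_{ij},\qquad \mathbf B_{ij}=\tilde a_{ij}\tilde a_{ij}^\top-\mathbf I_d.
$$

Let $\mathbf A_{ij}$ equal $(\ell/\kappa)\mathbf B_{ij}$ in the $i$th diagonal block and zero elsewhere.

*Property (P1).* Direct calculation gives

$$
\theta_{ij}-y_{ij}=\frac{1+\kappa y_{ij}}{\kappa}\big(\langle a_{ij},w_i\rangle^2-1\big).
$$

Moreover, $\mathbb E(\langle a_{ij},w_i\rangle^2-1)^2=4\nu^2(1-\nu^2)+2\nu^4\le4\nu^2$. Hence $\mathbb E\|\theta-y\|^2\le6400\,md\nu^2=O(1/p)$, and Markov's inequality gives the first claim.

Given $w_i$, the vectors $a_{ij}$ are isotropic and uniformly sub-Gaussian. By Lemma 3(ii), the chi-square tail bound and a union bound, with probability $1-o(1)$ we have, for all $i$ and $j$,

$$
\|\tilde a_{ij}\|^2\le2d,\qquad \Big\|\sum_j\tilde a_{ij}\tilde a_{ij}^\top\Big\|\le2m_0.
$$

Since $\mathbf B_{ij}^2\preceq\|\tilde a_{ij}\|^2\tilde a_{ij}\tilde a_{ij}^\top+\mathbf I_d$, this gives $\|\sum_j\mathbf B_{ij}^2\|\le5dm_0$. Different blocks have disjoint supports, so

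$$
\Big\|\frac1m\sum_{i,j}\mathbf A_{ij}^2\Big\|\le\frac{\ell^2}{\kappa^2m}\cdot5dm_0=2000\,pd\le V
$$

for large $p$. The last step uses $\rho<\alpha$.

*Property (P2).* Suppose that an algorithm violates (P2). Given $m_0$ challenge vectors in $\mathbb R^d$, use them as the $a_{ij}$ of a uniformly chosen block $i$. Generate the other blocks, the signs $y$ and the weak observation. Run the algorithm, choose a uniform $j\in[m_0]$, and accept if $\hat y_{ij}=y_{ij}$.

For a planted challenge, the instance has exactly the law above, and $(i,j)$ is independent of it. The test accepts with probability at least $0.6$.

For a null challenge, condition on $(i,j)$ and on all other signs and vectors. The algorithm's input depends on $y_{ij}$ only through the weak observation and through $\tilde a_{ij}\sim N(0,(1+\kappa y_{ij})\mathbf I_d)$. These two are independent given $y_{ij}$. By Lemma 2, reversing $y_{ij}$ changes the law of $\tilde a_{ij}$ by at most $\kappa\sqrt d=1/20$. It therefore changes the law of the whole input by at most $1/10$, and the test accepts with probability at most $0.55$.

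The advantage is at least $1/20$ for all large $d$, contradicting Hypothesis 1. ∎

**Proposition 2.** *Under Hypothesis 2, an $(\alpha,\gamma)$-hard family exists for every $\alpha\ge15$ and $\gamma\in(0,1)$.*

*Proof.* Put $\delta=\gamma/8$, take $k$ and $(G,\chi)$ from the hypothesis, and let $m=\lfloor N^{(1-\delta)k/2}\rfloor$. Draw $r=\Theta(\ln N)$ independent planted systems of $m$ equations, each with its own secret functions. We call these systems *layers*. The value of $r$ is specified below.

Write the $j$th equation of layer $i$ as $(I_{ij},z_{ij})$, where $z_{ij}=x_{ij}x'_{ij}e_{ij}$. Here $x_{ij}$ is the product of the first $k/2$ secret factors in (4), and $x'_{ij}$ is the product of the other $k/2$. We will choose $\mu_{ij}\in G$ as an efficiently computable function of $y_j$ and $x_{1j},\dots,x_{i-1,j}$. The *public data* are the pairs

$$
(I_{ij},c_{ij}),\qquad c_{ij}=\mu_{ij}z_{ij}.
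$$

Split the $k$ factors into four consecutive quarters. In each layer, each quarter has $N^{k/4}$ possible index tuples, and each tuple determines a *quarter product* in $G$. Both $x_{ij}$ and $x'_{ij}$ are products of two quarter products, whose indices are public.

We will build a vector $\tilde w\in\mathbb R^p$ that represents each quarter product by a unit vector of constant dimension. Thus $\|\tilde w\|^2=4rN^{k/4}\le p$ and $p=\Theta(N^{k/4}\ln N)$. It follows that $p^{2-\gamma/2}\le m\le p^2$ for large $N$.

We will also build quadratic forms $Q_j$ from the public data alone, with $Q_j(\tilde w)$ close to $y_j$. Set $w=\tilde w/\|\tilde w\|$, and let $\mathbf A_j$ be $4rN^{k/4}$ times the symmetric matrix of $Q_j$. Then $\theta_j=Q_j(\tilde w)$. In the next two parts we fix $j$ and omit it from the notation. Note that $x_1,\dots,x_r$ are independent and uniform in $G$.

*Property (P1) in case (b).* Choose $\sigma\in G$ of order $D\ge2$. Fix a representative $x^0$ of each coset $\langle\sigma\rangle x$, and define $\varphi(\sigma^tx^0)=t$ for $0\le t<D$. Let $r=\lceil2\log_Dm\rceil$ and

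$$
\Delta_0=y,\qquad \mu_i=\sigma^{\Delta_{i-1}},\qquad \Delta_i=\Big\lfloor\frac{\varphi(x_i)+\Delta_{i-1}}D\Big\rfloor\in\{-1,0,1\}.
$$

Since $c_i(x_i')^{-1}=\sigma^{\Delta_{i-1}}x_i$, we have $\varphi(c_i(x_i')^{-1})-\varphi(x_i)=\Delta_{i-1}-D\Delta_i$. Therefore

$$
Q:=\sum_{i=1}^rD^{i-1}\big[\varphi(c_i(x_i')^{-1})-\varphi(x_i)\big]=y-D^r\Delta_r.
$$

A zero carry stays zero, and a nonzero carry survives each layer with probability $1/D$. So $\mathbb P(Q\ne y)=D^{-r}\le m^{-2}$. By a union bound, $\theta=y$ with probability at least $1-1/m$.

Represent each quarter product by its indicator vector in $\mathbb R^{|G|}$. Every function of two quarter products is bilinear in their indicator vectors. Hence $Q$ is a quadratic form in $\tilde w$ with public coefficients, and $\|\mathbf A_j\|=O(p\,r\,m^2)$.

*Property (P1) in case (a).* Write the group additively. Put $\omega=2\pi/q$, $\vartheta_i=\omega x_i$ and $r=\lceil30\ln m\rceil$. Define

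$$
\Delta_0=y,\qquad \Delta_i=\Delta_{i-1}(1-\cos\vartheta_i).
$$

Let $\mu_i$ be an integer within distance one of $\Delta_{i-1}/(\omega m^3)$, reduced modulo $q$. Set

$$
Q=m^3\sum_{i=1}^r\big[\sin(\omega(c_i-x_i'))-\sin(\omega x_i)\big].
$$

Represent a quarter product $u$ by $(\cos\omega u,\sin\omega u)$. By the addition formulas, each sine above is a quadratic form in $\tilde w$ with public coefficients and norm at most one. Hence $\|\mathbf A_j\|\le2p\,r\,m^3$.

Modulo $2\pi$, we have $\omega(c_i-x_i')=\vartheta_i+m^{-3}\Delta_{i-1}+\varepsilon_i$, where

$$
|\varepsilon_i|\le\omega+\omega qN^{-2k}\le4\pi m^{-4}.
$$

Also $\sum_i\Delta_{i-1}\cos\vartheta_i=y-\Delta_r$ by telescoping. Taylor's formula now gives

$$
|Q-y|\le|\Delta_r|+\sum_{i=1}^r\Big(\frac{4\pi}m+\frac{\Delta_{i-1}^2}{2m^3}\Big). \tag{11}
$$

Because $\mathbb E\cos\vartheta_i=0$, the sequence $|\Delta_i|$ is a nonnegative martingale of mean one. The maximal inequality gives

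$$
\mathbb P\big(\max_i|\Delta_i|>m\ln m\big)\le\frac1{m\ln m}.
$$

On the other hand,

$$
\mathbb E(1-\cos\vartheta_i)^{1/2}=\frac{\sqrt2}q\sum_{x=0}^{q-1}\sin\frac{\pi x}q=\frac{\sqrt2}q\cot\frac\pi{2q}\le\frac{2\sqrt2}\pi<0.91.
$$

Markov's inequality for $|\Delta_r|^{1/2}$ yields $\mathbb P(|\Delta_r|>1/m)\le\sqrt m\,(0.91)^r\le m^{-2}$. By a union bound, with probability $1-o(1)$ the right side of (11) is $O(\ln^3m/m)$ for all $j$. On that event $\|\theta-y\|=o(1)$.

In both cases $\|\mathbf A_j\|=O(p^7\ln p)$. Thus $\|\frac1m\sum_j\mathbf A_j^2\|\le p^{16}/4\le V$ for large $p$, which completes (P1).

*Property (P2).* Suppose that an algorithm violates (P2). For $0\le i\le r$, consider the experiment in which the first $i$ layers are generated as above and all later labels $c$ are independent and uniform. The matrices are computed from the public data by the same formulas. Let $\pi_i$ be the probability that the algorithm predicts a uniformly chosen sign correctly in this experiment.

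By assumption, $\pi_r\ge0.6$. When $i=0$, the matrices are independent of $y$, so Definition 2 gives $\pi_0\le0.525$.

Given a challenge system $(I_j,z_j)_{j\le m}$, choose a uniform $i\in[r]$. Generate $y$, its weak observation and the first $i-1$ layers. These determine the elements $\mu_{ij}$, without any knowledge of the challenge's secret. Use $(I_j,\mu_{ij}z_j)_{j\le m}$ as layer $i$, and use uniform labels in the later layers. Run the algorithm and accept if it predicts a uniformly chosen sign correctly.

A planted challenge produces experiment $i$. A null challenge produces experiment $i-1$, because translates of independent uniform elements remain independent and uniform. The advantage is $(\pi_r-\pi_0)/r\ge0.075/r$, which exceeds $1/\ln^2N$ for large $N$. This contradicts Hypothesis 2. ∎

The matching upper bounds are standard, and we record them for completeness.

**Proposition 3.** *Under Assumptions 1–3 with $L\ge1$, the three sample sizes in the table of Section 1 suffice. In model (5), with probability at least $2/3$, least squares over $\{\mathbf X\succeq0:\operatorname{tr}\mathbf X\le R\}$ has error $O(\min\{R\sqrt{p\ln p/n},\,p^2/n\})$. If $n$ and $R$ are polynomially bounded in $p$, exhaustive search has error $O(p\ln p/n)$.*

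*Proof.* In the nuclear norm, the set $\{\mathbf X\succeq0:\operatorname{tr}\mathbf X\le1\}$ has an $\epsilon/(8L)$-net of log-cardinality $O(p^2\ln(L/\epsilon))$. The set $\{uu^\top:\|u\|\le1\}$ has one of log-cardinality $O(p\ln(L/\epsilon))$. At the stated sample sizes, Bernstein's inequality bounds the deviation of the sample average from $\mathbb F$ by $\epsilon/4$ on the net. The Lipschitz condition extends this to $\epsilon/2$ on the whole set, which proves the two SAA bounds. The remaining entry is the mirror descent bound $O(L\sqrt{\ln p/n})$ of Nemirovski et al. (2009), applied with the matrix entropy.

For least squares, the basic inequality gives $n\mathcal L(\hat{\mathbf X})\le2\langle\sum_i\xi_i\mathbf W_i,\hat{\mathbf X}-\mathbf X^\circ\rangle$. The right side is at most $4R\|\sum_i\xi_i\mathbf W_i\|$, which is $O(R\sqrt{np\ln p})$ by Lemma 3(iii). The basic inequality also gives $n\mathcal L(\hat{\mathbf X})\le4\|\Pi\xi\|^2=O(p^2)$, where $\Pi$ projects onto the range of the design.

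Finally, take an $n^{-1/2}$-net, in the nuclear norm, of the feasible rank-one matrices. Its log-cardinality is $O(p\ln p)$. By Lemma 1, it contains a point with error at most $p/n$. The basic inequality and a Gaussian union bound show that least squares over this net has error $O(p\ln p/n)$. ∎

### A.5 Useful Lemmata

**Lemma 1.** *If $\|\frac1m\sum_j\mathbf A_j^2\|\le V$, then every symmetric $\mathbf D$ satisfies*

$$
\frac1m\sum_j|\langle\mathbf A_j,\mathbf D\rangle|\le\Big(\frac1m\sum_j\langle\mathbf A_j,\mathbf D\rangle^2\Big)^{1/2}\le\sqrt V\,\|\mathbf D\|_*.
$$

*Consequently, $\|\sum_jb_j\mathbf A_j\|\le m\sqrt V$ whenever all $|b_j|\le1$.*

*Proof.* For a unit vector $u$, we have $\sum_j(u^\top\mathbf A_ju)^2\le\sum_j\|\mathbf A_ju\|^2\le mV$. Apply the triangle inequality to the spectral decomposition of $\mathbf D$. The last claim follows by duality. ∎

**Lemma 2.** *Let $|x|\le1/2$. Random signs with means $x$ and $-x$ have Kullback–Leibler divergence at most $3x^2$. Moreover,*

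$$
\mathrm{TV}\big(N(u,\mathbf I),N(u',\mathbf I)\big)\le\frac{\|u-u'\|}2,\qquad
\mathrm{TV}\big(N(0,(1+x)\mathbf I_d),N(0,\mathbf I_d)\big)\le\frac{|x|\sqrt d}2.
$$

*Proof.* The three divergences are $x\ln\frac{1+x}{1-x}\le3x^2$, $\frac12\|u-u'\|^2$, and $\frac d2(x-\ln(1+x))\le\frac d2x^2$. Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ gives the two distances. ∎

**Lemma 3** (Tropp, 2012, for (i) and (iii); Vershynin, 2018, Theorem 4.6.1, for (ii)).

*(i) Let $\mathbf M_j$ be independent centered symmetric $p$-by-$p$ matrices with $\mathbf M_j^2\preceq\mathbf C_j^2$ for fixed symmetric $\mathbf C_j$. Then*

$$
\mathbb P\Big(\Big\|\sum_j\mathbf M_j\Big\|\ge x\Big)\le2p\exp\Big(-\frac{x^2}{8\|\sum_j\mathbf C_j^2\|}\Big).
$$

*(ii) Let $a_1,\dots,a_{m_0}\in\mathbb R^d$ be independent, centered and isotropic, with bounded sub-Gaussian norm. If $m_0/d\to\infty$, then $\|\frac1{m_0}\sum_ja_ja_j^\top-\mathbf I\|=o(1)$ with probability at least $1-2e^{-d}$.*

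*(iii) For fixed symmetric $p$-by-$p$ matrices $\mathbf W_i$ and independent standard Gaussians $\xi_i$,*

$$
\mathbb E\Big\|\sum_i\xi_i\mathbf W_i\Big\|\le\Big(2\ln(2p)\,\Big\|\sum_i\mathbf W_i^2\Big\|\Big)^{1/2}.
$$
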